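\documentclass[12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ch}{\mathop{\mathrm{Ch}}\nolimits}
\newcommand{\upperW}{\overline{w}}
\newcommand{\lowerW}{\underline{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs for Near-Feasible Stable Matchings\\ with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawase and Iwasaki proved that, when hospitals have additive utilities, a stable matching exists after each hospital's budget is raised by less than its largest wage, and that this bound is the best possible. They derived the existence from a general theorem on choice functions that satisfy substitutability, irrelevance of rejected contracts, and compatibility. We give short, self-contained proofs of all three results. The existence follows from examining one rejected contract per hospital, and the general theorem from applying each of its conditions once. For the lower bound, we replace a market whose number of hospitals is unbounded with a market of two hospitals. Its core has three doctors, one of whom is offered several wages by the same hospital, as the model permits. When wages and budgets are integers, the resulting worst-case bound is exact.
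\end{abstract}

\noindent{\small\textbf{\textit{JEL Classification---}} C78, D47}

\section{Introduction}
This paper concerns many-to-one matching markets in which hospitals pay wages to doctors out of limited budgets. Such a market need not have a stable matching~\cite{MR86,MM10,Abi16}, so it is natural to ask how far the budgets must be relaxed before one appears.

Kawase and Iwasaki~\cite{KI17} settled this question for additive utilities, using the matching with contracts model of Hatfield and Milgrom~\cite{HM05}. Write $B_h$ for the budget of hospital $h$ and $\upperW_h$ for the largest wage it offers. Their main result is that a greedy deferred acceptance (DA) mechanism finds, in $O(|X|\log|X|)$ time for a contract set $X$, a matching that is stable for some budgets $B'_h$ with
\[
B_h\le B'_h<B_h+\upperW_h ,
\]
and that $\upperW_h$ cannot be replaced by any smaller multiple of it. The positive half rests on a theorem for general preferences, which states that DA is stable for suitably raised budgets whenever the choice functions satisfy three conditions. We reprove these statements, Theorems~1, 2, and~5 of the extended version of~\cite{KI17}, with unchanged hypotheses and conclusions.

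The largest simplification is in the lower bound. To exclude a relative increase of $\alpha$ when wages are at most a fraction $\beta>\alpha$ of the budget, the original proof uses $m>1/(\beta-\alpha)+1/(1-\beta)$ hospitals, $m^2$ doctors, utilities that are powers of two, and a nested case analysis. We use two hospitals, which is the fewest possible, and $2\lceil 1/\beta\rceil+1$ doctors. All but three of the doctors merely consume budget. The new idea is to give one doctor a \emph{ladder} of wages at one hospital. Moving her up one rung creates a blocking coalition that costs exactly what the hospital already pays, so the unknown amount by which the budget was raised does not matter. The ladder needs several contracts between one doctor and one hospital. The model of~\cite{KI17} explicitly allows this, although the market constructed there does not use it.

The positive results also become shorter. The original route first shows, by induction over the rounds of DA, that every hospital holds its choice from all the proposals it has received. It then verifies the three conditions for the greedy rule, by way of the fractional knapsack problem. We prove the general theorem without the induction. We also analyze the greedy mechanism directly, without the general theorem or its conditions, by looking at the best contract that a hospital ever rejects.

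Several ingredients come from earlier work. The three-doctor pattern under our ladder is that of Example~1 in~\cite{KI17}, which is attributed there to~\cite{MR86,MM10,Abi16}. Doctors who only consume budget also occur in the lower bound of~\cite{KI17}. The rule that lets the last accepted applicant overflow the capacity is due to Dean, Goemans, and Immorlica~\cite{DGI06}; Cseh and Dean~\cite{CD16} use it in the strict form adopted here. Their ordinal notion of stability is the intermediate step in our proof of Theorem~\ref{thm:greedy}. Ranking contracts by utility per unit wage is the idea of~\cite{KI17}, and our closing inequality is the usual proof that Dantzig's greedy algorithm~\cite{Dan57} is optimal. Our use of substitutability and irrelevance of rejected contracts is standard in the analysis of DA~\cite{KC82,Roth84,HM05,AS13}.

Other studies relax the problem differently or treat other models. Nguyen and Vohra~\cite{NV18} and Cs\'aji~\cite{Csa25} obtain near-feasible stable outcomes for couples and for hypergraphs by rounding fractional solutions. Kawase and Iwasaki~\cite{KI18} keep the budgets and weaken stability instead. Hu and Plaxton~\cite{HP26} prove hardness for an ordinal notion of coalitional stability with inseparable couples.

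Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:com} the general theorem, and Section~\ref{sec:mech} the upper bound; these three proofs are independent of one another. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We follow the model of~\cite{KI17}. A \emph{market} has finite sets $D$ of doctors, $H$ of hospitals, and $X\subseteq D\times H\times\mathbb{R}_{++}$ of contracts. The wage of a contract $x$ is $x_W$. One doctor and one hospital may share several contracts with different wages. For $Y\subseteq X$, let $Y_d$ and $Y_h$ be the contracts in $Y$ that involve $d$ and $h$, and let $w_h(Y)=\sum_{x\in Y_h}x_W$. We discard agents who have no contract. Hospital $h$ has a budget $B_h$, and its wages range from $\lowerW_h>0$ to $\upperW_h\le B_h$.

A \emph{matching} is a set of contracts with at most one contract per doctor. Doctor $d$ has a strict order $\succ_d$ on $X_d\cup\{\emptyset\}$, and a contract is \emph{acceptable} if she prefers it to $\emptyset$. Hospital $h$ has a weak order $\succsim_h$ on the matchings contained in $X_h$. The market is \emph{additive} if each $\succsim_h$ is represented by a utility $f_h(S)=\sum_{x\in S}f_h(x)$ with $f_h(x)\ge0$.

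\begin{definition}[$B'_H$-stability]
Let $B'_H=(B'_h)_{h\in H}$ be a budget profile and $M$ a matching. A matching $S\subseteq X_h$ \emph{blocks} $M$ if $w_h(S)\le B'_h$, $S\succ_h M_h$, and every contract in $S\setminus M$ is strictly preferred by its doctor to her outcome in $M$. The matching $M$ is \emph{$B'_H$-stable} if $w_h(M)\le B'_h$ for all $h$ and nothing blocks it.
\end{definition}

A \emph{choice function} $\Ch_h$ selects a subset of each $Y\subseteq X_h$. Given such functions, the \emph{generalized DA} mechanism~\cite{HM05} runs in rounds. In each round, every doctor proposes her best acceptable contract that has not been rejected, if she has one. A hospital $h$ that faces the proposals $Y$ keeps $\Ch_h(Y)$ and rejects the rest. The mechanism stops at the first round with no rejection, which must occur because $X$ is finite. It outputs the proposals of that round.

Let $M$ be the output and $R$ the set of all rejected contracts. Three facts follow from the description.
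\begin{itemize}
\item[(a)] $M$ is a matching of acceptable contracts, and $\Ch_h(M_h)=M_h$ for every $h$.
\item[(b)] Every proposal ever made lies in $M\cup R$, because a doctor repeats a proposal until it is rejected.
\item[(c)] Every contract that a doctor prefers to her outcome in $M$ lies in $R$, because that outcome is her best option outside $R$.
\end{itemize}
Put $B'_h=\max\{B_h,w_h(M)\}$. By (c), a set that blocks $M$ at $h$ is contained in $M_h\cup R_h$. Hence $M$ is $B'_H$-stable provided that, for every $h$,
\begin{equation}\label{eq:goal}
M_h\succsim_h S\quad\text{for every matching } S\subseteq M_h\cup R_h \text{ with } w_h(S)\le B'_h .
\end{equation}

\section{Impossibility}\label{sec:lower}
We begin with a small market that has no stable matching even if the budgets are almost doubled.

\begin{example}\label{ex:ladder}
Fix an integer $n\ge2$. There are doctors $d_1,d_2,d_3$ and hospitals $h_1,h_2$, each hospital with budget $n$. The contracts and their additive utilities are as follows.
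\[
\begin{array}{l|c||l|c}
\text{contract} & f_{h_1} & \text{contract} & f_{h_2}\\\hline
(d_1,h_1,n) & n & & \\
(d_2,h_1,n-1) & n-\frac12 & (d_2,h_2,n-1) & 2\\
(d_3,h_1,j),\quad j=1,\dots,n-1 & j & (d_3,h_2,n) & 1
\end{array}
\]
All contracts are acceptable. Doctor $d_2$ prefers $h_1$ to $h_2$. Doctor $d_3$ always prefers a higher wage, so her first choice is $h_2$.
\end{example}

\begin{lemma}\label{lem:ladder}
Example~\ref{ex:ladder} has no $B'_H$-stable matching if $n\le B'_h<2n-1$ for both hospitals.
\end{lemma}

\begin{proof}
Suppose that it has one.

\emph{Doctor $d_1$ is at $h_1$.} Assume not. If $h_1$ employs at most one doctor, its utility is less than $n$ and $\{(d_1,h_1,n)\}$ blocks. If it employs both $d_2$ and $d_3$, then $h_2$ is empty and $\{(d_3,h_2,n)\}$ blocks.

\emph{Doctor $d_2$ is at $h_2$, and $d_3$ is not.} No hospital can pay $n+(n-1)$, so $d_2$ is not with $d_1$ at $h_1$. If she were unmatched, $\{(d_2,h_2,n-1)\}$ would block. Thus she is at $h_2$, which then cannot also pay $d_3$.

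\emph{Doctor $d_3$ can climb one rung.} Let $j$ be her wage at $h_1$, with $j=0$ if she is unmatched. Hospital $h_1$ pays $n+j$ and has utility $n+j$. Since $n+j<2n-1$, we have $j+1\le n-1$. The two contracts
\[
\{(d_2,h_1,n-1),\ (d_3,h_1,j+1)\}
\]
also cost $n+j$, give $h_1$ the utility $n+j+\frac12$, and make both doctors better off. They block, a contradiction.
\end{proof}

To make the wages small relative to the budgets, we enlarge the budgets and add doctors who use up the difference. Part (ii) below contains Theorem~1 of~\cite{KI17}.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Let $n\ge2$ be an integer and $B\ge n$ a real number. There is an additive market with two hospitals, $2\lceil B/n\rceil+1$ doctors, $B_h=B$, and $\upperW_h=n$ that has no $B'_H$-stable matching if $B\le B'_h<B+n-1$ for both hospitals. Its wages are integers if $B$ is.
\item[(ii)] Let $0<\alpha<\beta<1$. There is an additive market with two hospitals, $2\lceil 1/\beta\rceil+1$ doctors, and $\upperW_h=\beta B_h$ that has no $B'_H$-stable matching if $B_h\le B'_h\le(1+\alpha)B_h$ for both hospitals.
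\end{itemize}
\end{theorem}

\begin{proof}
(i) Take Example~\ref{ex:ladder} with budgets $B$. Give each hospital $h$ a set $P_h$ of $\lceil B/n\rceil-1$ further contracts of total wage $B-n$, all with wage $n$ except possibly one with a smaller wage. Each has utility $3n$ and belongs to a new doctor, who finds it acceptable and has no other contract.

Suppose that $M$ is $B'_H$-stable. The old contracts in $M_h$ are together worth less than $3n$. So if $M$ omitted a contract of $P_h$, then $P_h$ would block. Thus $M$ contains $P_{h_1}\cup P_{h_2}$, and the rest of $M$ is a matching of Example~\ref{ex:ladder} within the budgets $B'_h-(B-n)\in[n,2n-1)$. By Lemma~\ref{lem:ladder}, some set $S$ blocks that matching at some hospital $h$. Then $S\cup P_h$ blocks $M$, a contradiction.

(ii) Apply (i) with an integer $n>\beta/(\beta-\alpha)$ and $B=n/\beta$. Then $n\ge2$ and $\alpha B=n\alpha/\beta<n-1$.
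\end{proof}

One hospital would not suffice. A lone hospital can take its favorite affordable matching of acceptable contracts, and nothing blocks that.

\section{Compatibility}\label{sec:com}
In this section the hospitals' preferences need not be additive. We recall the three conditions used in~\cite{KI17}, of which the last was introduced there.

\begin{definition}
A choice function $\Ch_h$ satisfies
\begin{itemize}
\item \emph{substitutability} (SUB) if $Y\setminus\Ch_h(Y)\subseteq Z\setminus\Ch_h(Z)$ whenever $Y\subseteq Z\subseteq X_h$;
\item \emph{irrelevance of rejected contracts} (IRC) if $\Ch_h(Y)=\Ch_h(Z)$ whenever $\Ch_h(Z)\subseteq Y\subseteq Z\subseteq X_h$;
\item \emph{compatibility} (COM) if $\Ch_h(Z)\succsim_h S$ whenever $Z\subseteq X_h$ and $S\subseteq Z$ is a matching with $w_h(S)\le\max\{B_h,w_h(\Ch_h(Z))\}$.
\end{itemize}
\end{definition}
It is enough to require COM for those $Z$ for which $\Ch_h(Z)$ is a matching.

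\begin{theorem}[{\cite[Theorem~2]{KI17}}]\label{thm:com}
If every $\Ch_h$ satisfies SUB, IRC, and COM, then the output $M$ of the generalized DA is $B'_H$-stable for $B'_h=\max\{B_h,w_h(M)\}$.
\end{theorem}

\begin{proof}
Fix $h$ and let $Z=M_h\cup R_h$. By (b), each $x\in R_h$ was rejected from a subset of $Z$, so SUB gives $x\notin\Ch_h(Z)$. Hence $\Ch_h(Z)\subseteq M_h\subseteq Z$, and IRC and (a) give $\Ch_h(Z)=\Ch_h(M_h)=M_h$. Now COM for $Z$ is exactly~\eqref{eq:goal}.
\end{proof}

\section{Near-Feasible Stable Mechanism}\label{sec:mech}
We now assume that the market is additive. Each hospital $h$ lists $X_h$ in nonincreasing order of $f_h(x)/x_W$, breaking ties once and for all. Its \emph{greedy} choice function is
\begin{equation}\label{eq:greedy}
\Ch_h(Y)=\{x\in Y\mid \text{the contracts of $Y$ ahead of $x$ have total wage less than } B_h\}.
\end{equation}
This is Algorithm~3 of~\cite{KI17} in closed form.

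\begin{theorem}[{\cite[Theorem~5]{KI17}}]\label{thm:greedy}
In an additive market, the generalized DA with the choice functions~\eqref{eq:greedy} outputs a matching $M$ that is $B'_H$-stable for $B'_h=\max\{B_h,w_h(M)\}$, and $B_h\le B'_h<B_h+\upperW_h$ for every $h$. It can be run in $O(|X|\log|X|)$ time.
\end{theorem}

\begin{proof}
Fix $h$. If $M_h$ is nonempty, its last contract was kept in the final round, so its other contracts cost less than $B_h$ in total. This gives the bound on $B'_h$.

We verify~\eqref{eq:goal}. If $R_h$ is empty, it holds because utilities are nonnegative. Otherwise, let $z$ be the contract of $R_h$ that stands highest on the list of $h$. When $z$ was rejected, the proposals ahead of it had total wage at least $B_h$. By the choice of $z$, none of them is in $R$, so by (b) all of them are in $M_h$. It follows that $B'_h=w_h(M)$. It also follows that all of $M_h$ is ahead of $z$, since a contract behind $z$ would have been rejected in the final round. With $\lambda=f_h(z)/z_W\ge0$, the quantity $f_h(x)-\lambda x_W$ is therefore nonnegative on $M_h$ and nonpositive on $R_h$. So every $S\subseteq M_h\cup R_h$ with $w_h(S)\le B'_h=w_h(M)$ satisfies
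\[
f_h(M_h)-f_h(S)\ \ge\ \lambda\bigl(w_h(M)-w_h(S)\bigr)\ \ge\ 0 .
\]

For the running time we use heaps, as in~\cite{KI17}. Sort all lists once. Each hospital stores the proposals it holds in a heap, together with their total wage. In each round after the first, only the doctors just rejected make new proposals. A hospital that receives new proposals inserts them and then deletes its last contract as long as the others cost at least $B_h$; this computes~\eqref{eq:greedy}. The other hospitals reject nothing and need not be visited. Each contract is inserted and deleted at most once, at a cost of $O(\log|X|)$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:greedy} meet exactly in the integer case.

\begin{corollary}
Every additive market with integer wages and budgets has a $B'_H$-stable matching with $B_h\le B'_h\le B_h+\upperW_h-1$ for all $h$. For all integers $B\ge n\ge2$, there is such a market with $B_h=B$ and $\upperW_h=n$ in which no stable matching exists if every budget is raised by less than $n-1$.
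\end{corollary}

\begin{proof}
The budgets $B'_h$ in Theorem~\ref{thm:greedy} are then integers. The second statement is Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{example}
In the market of Example~\ref{ex:ladder}, doctors $d_1$ and $d_2$ propose to $h_1$, and $d_3$ proposes to $h_2$. Hospital $h_1$ lists $d_2$ first. Her wage $n-1$ is below the budget, so $h_1$ keeps $d_1$ as well, and the mechanism stops after one round. Hospital $h_1$ pays $2n-1$, which is exactly the threshold in Lemma~\ref{lem:ladder}.
\end{example}

The stability of the other general mechanism of~\cite{KI17} follows in the same way. There, a hospital rejects $x$ exactly when at least $k_h=\lceil B_h/\lowerW_h\rceil$ proposals are ahead of it. Any $k_h$ contracts of $h$ cost at least $B_h$, so the second paragraph of the proof of Theorem~\ref{thm:greedy} applies unchanged, and $B'_h\le k_h\upperW_h$. We do not revisit the strategy-proofness of that mechanism or the special utility classes treated in~\cite{KI17}.

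\section{Conclusion}\label{sec:conclusion}
For additive markets, both sides of the tight bound on budget excess have short proofs. The best rejected contract of each hospital sets a price per unit wage that rules out every blocking coalition. In the other direction, a ladder of wages for a single doctor forces the worst case with only two hospitals. Our construction does not determine how many hospitals the lower bound needs when each doctor--hospital pair has at most one contract.

\begin{thebibliography}{99}
\bibitem{Abi16} A.~Abizada. Stability and incentives for college admissions with budget constraints. \emph{Theoretical Economics}, 11(2):735--756, 2016.

\bibitem{AS13} O.~Ayg\"un and T.~S\"onmez. Matching with contracts: Comment. \emph{American Economic Review}, 103(5):2050--2051, 2013.

\bibitem{Csa25} G.~Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

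\bibitem{CD16} \'A.~Cseh and B.~C. Dean. Improved algorithmic results for unsplittable stable allocation problems. \emph{Journal of Combinatorial Optimization}, 32, 2016. arXiv:1411.6818.

\bibitem{Dan57} G.~B. Dantzig. Discrete-variable extremum problems. \emph{Operations Research}, 5(2), 1957.

\bibitem{DGI06} B.~C. Dean, M.~X. Goemans, and N.~Immorlica. The unsplittable stable marriage problem. In \emph{Proceedings of the 4th IFIP International Conference on Theoretical Computer Science}, 2006.

\bibitem{HM05} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95(4):913--935, 2005.

\bibitem{HP26} Z.~Hu and C.~G. Plaxton. Hospitals/residents with inseparable couples: Finding a coalition-stable assignment is NP-hard. arXiv:2607.18634, 2026.

\bibitem{KI17} Y.~Kawase and A.~Iwasaki. Near-feasible stable matchings with budget constraints. In \emph{Proceedings of IJCAI}, pages 242--248, 2017. Extended version: arXiv:1705.07643, whose numbering we follow.

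\bibitem{KI18} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with budget constraints. In \emph{Proceedings of AAAI}, 2018. arXiv:1711.07359.

\bibitem{KC82} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6):1483--1504, 1982.

\bibitem{MM10} E.~J. McDermid and D.~F. Manlove. Keeping partners together: Algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization}, 19(3):279--303, 2010.

\bibitem{MR86} S.~J. Mongell and A.~E. Roth. A note on job matching with budget constraints. \emph{Economics Letters}, 21(2):135--138, 1986.

\bibitem{NV18} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11):3154--3169, 2018.

\bibitem{Roth84} A.~E. Roth. Stability and polarization of interests in job matching. \emph{Econometrica}, 52(1):47--57, 1984.
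\end{thebibliography}

\end{document}
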